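# The Momentum Threshold of Nesterov's Acceleration under Backtracking Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** With step size $1/L$, the proximal gradient method with constant Nesterov momentum converges linearly on strongly convex composite problems for every momentum parameter $\beta\in[0,1)$. We ask which parameters remain safe when the step size is found by backtracking from a fixed initial guess. As the condition number $\kappa$ grows, the answer is a sharp threshold at
$$\beta=(1+o(1))\,\frac{(\ln\ln\kappa)^2}{2\ln\kappa}.$$
Below it, the method converges on every problem with a linear rate $1-\Omega(1/\kappa)$. For every larger $\beta<1$, including Nesterov's classical choice, there is an infinitely differentiable function on which the method cycles from an open set of starting points. Convergence is proved by induction over the excursions of the objective value, and the matching cycles are explicit.

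## 1 Introduction

Consider the problem of minimizing $F=f+g$ over $\mathbb R^n$. Here $f$ is $\mu$-strongly convex and $L$-smooth with condition number $\kappa:=L/\mu$, and $g$ is a closed proper convex function. For $\gamma>0$ the proximal gradient operator is
$$T_\gamma(x):=\operatorname*{argmin}_{z}\Big\{g(z)+\langle\nabla f(x),z\rangle+\tfrac\gamma2\|z-x\|^2\Big\}.$$
The constant momentum method is the recursion
$$x_k=x_{k-1}^++\beta\,(x_{k-1}^+-x_{k-2}^+),\qquad x_k^+=T_{\gamma_k}(x_k).\tag{1.1}$$

Li and Wang [12] prove that (1.1) with $\gamma_k\equiv L$ converges linearly for every $\beta\in[0,1)$, so convergence requires no knowledge of $\mu$. Their Lyapunov inequality is more general than their theorem. It allows any line search sequence $(\gamma_k)$ that passes the usual test
$$f(x_k^+)-f(x_k)-\langle\nabla f(x_k),x_k^+-x_k\rangle\le\tfrac{\gamma_k}{2}\|x_k^+-x_k\|^2.\tag{1.2}$$

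This suggests a question. *At a given condition number, which momentum parameters still guarantee convergence when $L$ is also unknown and $\gamma_k$ is found by backtracking on (1.2)?* We treat the backtracking rule that starts from the same guess at every iteration. Up to a factor $1+o(1)$, the safe parameters are exactly those below
$$\beta_c(\kappa):=\frac{(\ln\ln\kappa)^2}{2\ln\kappa}.\tag{1.3}$$

The following informal count explains the formula. A step that passes (1.2) can be almost a reflection, which brings the iterate no closer to a better point. Momentum then multiplies the squared distance to that point by about $1+2\beta$. Each such step requires $\gamma_k$ to fall by a factor of about $\beta$, so a condition number $\kappa$ allows about $\ln\kappa/\ln(1/\beta)$ of them in a row. The method fails once they can amplify a relative squared overshoot from $\beta^2$ to $\beta$. This happens when $\ln\kappa$ reaches
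$$G(\beta):=\frac{\ln^2(1/\beta)}{2\beta},\tag{1.4}$$
and (1.3) is the asymptotic inverse of $G$.

### 1.1 Notations

The norm is Euclidean, and $\mathbb B(x,r)$ is the closed ball with center $x$ and radius $r$. Intervals of indices contain only integers. For a sequence satisfying (1.1) we abbreviate
$$F_k:=F(x_k^+),\qquad \Delta_k:=F_k-\min F,\qquad v_k:=\|x_k^+-x_{k-1}^+\|^2,\qquad c:=\beta(1+\beta).$$

### 1.2 Literature reviews

For the fixed step size $1/L$, the classical momentum is $\beta^\star=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [4, 13]. Pokutta and Stellato [14] determine its exact asymptotic rate on smooth functions. Barré et al. [3] show that in the smooth case any momentum in $[0,1]$ gives linear convergence. Li and Wang [12] give a rate for each constant $\beta$ in the composite case.

With a line search, the usual guarantees restrict either the step sizes or the momentum. Beck and Teboulle [5] never let $\gamma_k$ decrease. Scheinberg et al. [16] and Calatroni and Chambolle [7] let it decrease, and recompute the momentum from the ratio of consecutive step sizes. Cavalcanti et al. [8] test Nesterov's method with the rule of Armijo [2] restarted from a fixed guess, which they call memoryless. They note that the known guarantees need not survive, and report that it can be much faster in practice.

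For constant $\beta$, two sufficient conditions can be read from the standard arguments. The condition of [16] becomes $\beta\gamma_{k-1}\le\gamma_k$. Monotonicity of the energy $F_k+\frac{\gamma_k}2v_k$ follows from $\beta^2\gamma_k\le\gamma_{k-1}$. Consecutive values of $\gamma_k$ may differ by a factor of order $\kappa$, so these conditions only cover $\beta=\mathcal O(\kappa^{-1})$ and $\beta=\mathcal O(\kappa^{-1/2})$. Alvarez and Attouch [1] allow $\beta<1/3$ with varying step sizes for the inertial proximal point method. Their proof uses firm nonexpansiveness, which (1.2) does not supply. We know of no earlier determination of the threshold as a function of $\kappa$.

Several of our tools come from earlier work. Lemma 3.1 is the distance recursion of [1] with function values retained. Step 3 of Proposition 4.1 uses an approximate form of self-contractedness, a property that Böhm and Daniilidis [6] establish for the proximal gradient method without momentum. Cycles serve as counterexamples for methods with fixed parameters in [9, 10, 11]. Prescribing a trajectory and then interpolating a function follows [9, 17], and smoothing a cycling example by convolution appears in [10].

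### 1.3 Our contributions

1. We prove convergence with rate $1-\Omega(1/\kappa)$ when $\beta\le(1-\varepsilon)\beta_c(\kappa)$ and $\kappa$ is large (Theorem 4.2). This holds for every sequence $\gamma_k=\mathcal O(L)$ that passes (1.2), however it is chosen.
2. We construct cycles for every $\beta\in[(1+\varepsilon)\beta_c(\kappa),1)$ (Propositions 4.3 and 4.4). They have $g=0$, they are reached from rest, and their step sizes are the ones that backtracking selects.
3. Together these give the threshold with its exact leading constant (Theorem 4.5).

**Organization.** Section 2 defines the algorithm and recalls two facts. Section 3 introduces excursions and ranked families, the tools for the two directions. Section 4 proves the main results. Two technical proofs are in the appendices.

## 2 Preliminaries

### 2.1 Assumptions and the overall setup

**Assumption 2.1 (The problem class).** The function $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex with $\mu>0$ and has an $L$-Lipschitz gradient. The function $g$ is closed, proper and convex. The minimizer of $F=f+g$ is denoted by $\bar x$.

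**Definition 2.2 (Admissible run).** Let $\beta\in(0,1)$ and let $x_{-1}^+,x_0^+$ be arbitrary. An *admissible run* consists of sequences satisfying (1.1) and (1.2) for all $k\ge1$.

**Definition 2.3 (The backtracking algorithm).** Fix a factor $\theta>1$ and an initial guess $\gamma_0>0$. The *backtracking step* at $x$ returns $T_\gamma(x)$, where $\gamma$ is the first of $\gamma_0,\theta\gamma_0,\theta^2\gamma_0,\dots$ that passes (1.2) at $x$. The *backtracking algorithm* is the admissible run in which each $x_k^+$ is the backtracking step at $x_k$.

**Remark 2.4.** Every $\gamma\ge L$ passes the test. If $\gamma_0>L$, the step size is therefore constant, so we consider $\gamma_0\le L$. Then $\gamma_k\le\theta L$.

In any admissible run with $x_k^+\ne x_k$, strong convexity and (1.2) give $\gamma_k\ge\mu$. If $x_k^+=x_k$, then $x_k=\bar x$, and $\gamma_k$ can be replaced by $\mu$ without changing the iterates. Hence we may always assume $\gamma_k\ge\mu$.

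Our counterexamples have the following strong form.

**Definition 2.5 (Trap).** A *trap* for $(\beta,\theta,\gamma_0)$ is a $C^\infty$ function $f$ satisfying Assumption 2.1, with $g=0$ and $L\ge\gamma_0$, that has the following property. For all $\hat x$ in some nonempty open set, the backtracking algorithm started at $x_{-1}^+=x_0^+=\hat x$ produces a periodic sequence $(x_k^+)_{k\ge1}$ that never visits $\bar x$.

### 2.2 Two elementary facts

**Fact 2.6 (The proximal gradient inequality [4, Theorem 10.16]).** In an admissible run, for all $k\ge1$ and $z\in\operatorname{dom}F$,
$$\tfrac2{\gamma_k}\big(F_k-F(z)\big)+\|x_k^+-z\|^2\le\|x_k-z\|^2 .$$

**Fact 2.7 (Rankin's bound [15]).** Let $W,\eta>0$. If $m$ points lie in a ball of radius $\sqrt W$ and their pairwise squared distances are at least $(2+\eta)W$, then $m\le(2+\eta)/\eta$.

Indeed, the sum of the squared distances over ordered pairs is at least $m(m-1)(2+\eta)W$ and at most $2m^2W$.

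## 3 Auxiliary Results

### 3.1 Excursions of the objective value

**Lemma 3.1 (Distance inequality).** Consider an admissible run, let $z\in\operatorname{dom}F$, and write $r_k:=\|x_k^+-z\|^2$. For all $1\le i\le k$,
$$r_k-\beta r_{k-1}+\sum_{l=i+1}^k\tfrac2{\gamma_l}\big(F_l-F(z)\big)\le r_i-\beta r_{i-1}+c\sum_{l=i}^{k-1}v_l .$$

*Proof.* Expanding (1.1) gives $\|x_l-z\|^2=(1+\beta)r_{l-1}-\beta r_{l-2}+c\,v_{l-1}$. Insert this into Fact 2.6 and sum over $l\in(i,k]$. ∎

**Definition 3.2 (Excursion).** An interval $[i,j]$ with $1\le i\le j$ is an *excursion* if $F_k\ge F_i$ for all $k\in[i,j]$. For a given excursion we write
$$r_k:=\|x_k^+-x_i^+\|^2,\quad E_k:=F_k-F_i,\quad S_k:=\sum_{l=i+1}^kv_l,\quad \Lambda_k:=\sum_{l=i+1}^k\frac{2E_l}{\gamma_l}.$$

Here $r_i=0$ and $r_{i-1}=v_i$. Lemma 3.1 with $z=x_i^+$ therefore gives
$$r_k-\beta r_{k-1}+\Lambda_k\le\beta^2v_i+cS_{k-1}\qquad\text{for all }k\in(i,j].\tag{3.1}$$

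The next lemma shows that after an excursion with little movement, a long step must decrease the objective.

**Lemma 3.3 (The step after an excursion).** Let $\beta\le1/100$, and let $[i,j]$ be an excursion with $S_j\le v_i/100$. Then
$$v_{j+1}\le\beta v_i+\tfrac4{\gamma_{j+1}}(F_i-F_{j+1}).$$

*Proof.* Since $\Lambda_k\ge0$, iterating (3.1) gives $r_j\le(\beta^2+c/100)v_i/(1-\beta)\le\beta v_i/10$. Also $v_j\le v_i$. Hence
$$\tfrac2{\gamma_{j+1}}(F_i-F_{j+1})\underset{(1)}\ge r_{j+1}-\|x_{j+1}-x_i^+\|^2\underset{(2)}\ge\big(\tfrac12v_{j+1}-r_j\big)-\big(2r_j+2\beta^2v_j\big)\ge\tfrac12v_{j+1}-\tfrac12\beta v_i .$$
Inequality (1) is Fact 2.6 with $z=x_i^+$. Inequality (2) uses $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ twice. ∎

### 3.2 Ranked families of steps

For the counterexamples we choose the iterates first and the function afterwards. A *step* is a pair of distinct points $(x_k,x_k^+)$. We associate with it
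$$d_k:=x_k-x_k^+,\qquad h_k(w):=\frac{\big\langle d_k,\;w-\frac12(x_k+x_k^+)\big\rangle}{\|d_k\|^2}.$$
Thus $h_k(x_k)=\frac12$ and $h_k(x_k^+)=-\frac12$. Moreover, $h_k(w)<0$ exactly when $w$ is closer to $x_k^+$ than to $x_k$.

**Definition 3.4 (Ranked family).** Let $\delta\in(0,\frac16]$ and $B\ge1$. A finite family of steps with ranks $\operatorname{rk}(k)\in\{0,\dots,R\}$ is *$(\delta,B,R)$-ranked* if for all $k\ne l$ and $w\in\{x_l,x_l^+\}$,
$$h_k(w)\le\begin{cases}-\delta&\text{if }\operatorname{rk}(l)\le\operatorname{rk}(k),\\ B&\text{if }\operatorname{rk}(l)>\operatorname{rk}(k).\end{cases}\tag{3.2}$$
Its *spread* $D\ge1$ is the diameter of the set of all its points divided by $\min_k\|d_k\|$.

**Lemma 3.5 (Realization).** Consider a $(\delta,B,R)$-ranked family in $\mathbb R^n$ with $\delta\le(\theta-1)/2$, and let $\gamma_0>0$. There is a $C^\infty$ function $f$ satisfying Assumption 2.1, with $g=0$ and $L\ge\gamma_0$, such that the following hold.

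1. For every $k$, the backtracking step maps a neighborhood of $x_k$ to the point $x_k^+$.
2. No $x_k^+$ minimizes $f$.
3. With an absolute constant $C$,
$$\frac L\mu\le\frac{C\theta nD^3}{\delta^2}\Big(\frac{8\theta B}\delta\Big)^R.\tag{3.3}$$

*Proof.* See Appendix A. ∎

### 3.3 Cycles generated by a list of vectors

**Definition 3.6 (Generated cycle).** Let $z_1,\dots,z_K$ be distinct nonzero vectors in $\mathbb R^{n-1}$ such that
$$\langle z_k,z_l\rangle\ge0\ \text{ for all }k,l,\qquad \beta\|z_K\|\ge2\|z_1\|.\tag{3.4}$$
The *cycle* they generate consists of the steps $1,\dots,K+1$ given by $x_0^+=x_{K+1}^+=0$, $x_1=-\beta x_K^+$, and
$$x_k^+=\beta x_{k-1}^++z_k\quad(1\le k\le K),\qquad x_k=\beta x_{k-1}^++z_{k-1}\quad(2\le k\le K+1).\tag{3.5}$$
The steps $2,\dots,K$ are called *interior*. They satisfy $d_k=z_{k-1}-z_k$.

By direct substitution, these points satisfy the extrapolation rule in (1.1) with indices taken modulo $K+1$. The next lemma says that only the interior steps need to be checked.

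**Lemma 3.7 (From a cycle to a trap).** Let $0<\delta\le\min\{\frac16,\frac{\theta-1}2\}$ and $B\ge1$. In a generated cycle, give step $K+1$ the rank $0$, step $1$ the rank $R$, and the interior steps ranks in $[1,R-1]$. Suppose that (3.2) holds whenever $k$ is interior, and that all points of the cycle have norm at most $B\|z_K\|$. Then for every $\gamma_0>0$ there is a trap on $\mathbb R^n$ satisfying (3.3) with
$$D\le\frac{6B\|z_K\|}{\beta\min\{\|z_1\|,\|d_2\|,\dots,\|d_K\|\}} .$$

*Proof.* See Appendix B. ∎

Most interior steps in our examples are of one kind. The *coefficient* of a vector $u\neq0$ in $w$ is $\langle u,w\rangle/\|u\|^2$. We call $u$ *simple at $k$* if its coefficient is $1$ in $z_k$ and $0$ in every other $z_l$.

**Lemma 3.8 (Chain step).** Let $k$ be an interior step with $d_k=u-u'$, where $u$ is simple at $k-1$ and $u'$ is simple at $k$. Suppose that $u\perp u'$ and $\|u'\|^2=\rho\|u\|^2$ with $1\le\rho\le\min\{2,1+2\beta\}$. Then $h_k\le2$ at all points of the cycle. At both points of every step $l\notin\{1,k-1,k\}$,
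$$h_k\le-\frac{1+2\beta-\rho}{6}.$$

*Proof.* By (3.5), a vector that is simple at $i$ has the following coefficients.

- In $x_l^+$ with $l\le K$, it has $0$ if $l<i$ and $\beta^{l-i}$ if $l\ge i$.
- In $x_l$ with $l\ge2$, it has $0$ if $l\le i$, then $1+\beta$ if $l=i+1$, and $\beta^{l-i}$ if $l\ge i+2$.
- In $x_1$ its coefficient lies in $[-\beta,0]$.

Let $\xi$ and $\xi'$ be the coefficients of $u$ and $u'$ in $w$. At the midpoint of step $k$ they equal $\beta+\frac12$ and $\frac12$. Hence
$$h_k(w)=\frac{\xi-\rho\xi'-\frac12(1+2\beta-\rho)}{1+\rho}.$$
Since $\xi,\xi'\in[-1,2]$, we get $h_k\le2$. At the points of a step $l\notin\{1,k-1,k\}$ we have $0\le\xi\le\xi'$, which gives the second bound. ∎

## 4 Main Results

The proof of the threshold has three stages. Section 4.1 proves convergence when $\ln\kappa$ is below $G(\beta)$. Section 4.2 constructs traps when it is above. Section 4.3 inverts $G$.

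### 4.1 Convergence below the threshold

The central estimate says that the movement during an excursion is small compared with the step that started it, however long the excursion lasts.

**Proposition 4.1 (Excursions are small).** For every $\varepsilon\in(0,1)$ there is $\beta_0\in(0,\frac1{100}]$ with the following property. Consider an admissible run with $\beta\le\beta_0$ and $\gamma_k\in[\gamma_-,\gamma_+]$ for all $k\ge1$, where
$$\ln(\gamma_+/\gamma_-)\le(1-\varepsilon)G(\beta).$$
Then every excursion $[i,j]$ satisfies $S_j\le\tau v_i$, where $\tau:=\beta^{\varepsilon/2}\le\frac1{100}$.

*Proof.* Every $o(1)$ below refers to $\beta\to0$ and depends only on $\beta$ and $\varepsilon$. The same is true of each requirement that $\beta$ be small.

We use induction on $j-i$. The case $j=i$ is trivial. If $v_i=0$, then (3.1) gives $r_k=v_k=0$ successively for all $k\in(i,j]$. So assume $j>i$ and $\omega:=\beta^2v_i>0$.

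*Step 1: decomposition by records.* Call $k\in(i,j]$ a *record* if $F_k<F_l$ for all $l\in(i,k)$. The first record is $i+1$, and (3.1) gives
$$v_{i+1}\le\omega,\qquad E_{i+1}\le\gamma_+\omega.\tag{4.1}$$
A subinterval of $(i,j]$ that starts at a record and contains no other record is a shorter excursion. The induction hypothesis therefore gives
$$S_k\le(1+\tau)\Sigma_k,\tag{4.2}$$
where $\Sigma_k$ is the sum of $v_l$ over the records $l\le k$. For a record $k>i+1$, let $k^-$ be the preceding record. Lemma 3.3 applied to $[k^-,k-1]$ yields
$$v_k\le\beta v_{k^-}+\tfrac4{\gamma_k}(E_{k^-}-E_k).\tag{4.3}$$

We divide the records $k>i+1$ into three types:

- *low* if $E_{k^-}\le\gamma_-\omega$;
- *flat* if it is not low and $E_k\ge8\beta E_{k^-}$;
- *steep* otherwise.

Let $s$ be the number of steep records. If $s\ge1$ and $k$ is the last of them, then $\gamma_-\omega<E_{k^-}\le(8\beta)^{s-1}\gamma_+\omega$ by (4.1). Thus in all cases
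$$s\le1+\frac{\ln(\gamma_+/\gamma_-)}{\ln(1/(8\beta))}\le(1-\varepsilon+o(1))\frac{\ln(1/\beta)}{2\beta}.\tag{4.4}$$

*Step 2: the steep records control the excursion.* Let $V_k$ be the sum of $v_l$ over the steep records $l\le k$. Over the low records, the last terms of (4.3) sum to at most $4\omega$, by $\gamma_k\ge\gamma_-$ and telescoping. At a flat record, the last term is at most $\frac1{4\beta}\cdot\frac{2E_k}{\gamma_k}$. Together with (4.1), this gives
$$(1-\beta)\Sigma_k\le5\omega+V_k+\frac{\Lambda_k}{4\beta}.$$
Define
$$\beta':=\frac{c(1+\tau)}{(1-\beta)^2}=(1+o(1))\beta,\qquad W_k:=2\omega+\beta'V_k .$$
For small $\beta$, (4.2) now gives
$$cS_k\le(1-\beta)\beta'V_k+\tfrac12\omega+\tfrac12\Lambda_k.\tag{4.5}$$
Inserting this into (3.1), we obtain $r_k-\beta r_{k-1}+\frac12\Lambda_k\le(1-\beta)W_k$. The sequence $W_k$ is nondecreasing and $r_i=0$. Induction on $k$ gives $r_k\le W_k$, and then $\frac12\Lambda_k\le W_k$. Using (4.5) once more, we conclude that
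$$r_k\le W_k,\qquad cS_k\le2W_k\qquad\text{for all }k\in[i,j].\tag{4.6}$$

*Step 3: few steep records have $v_l$ much above $2W_k$.* Fix $k\le j$, and put $W:=W_k$ and $\eta:=\beta^{1/6}$. By (4.6), the points $x_i^+,\dots,x_k^+$ lie in $\mathbb B(x_i^+,\sqrt W)$. In particular $v_l\le4W$ for $l\in(i,k]$.

Call a steep record $l\le k$ *long* if $v_l>(2+3\eta)W$. Let $l'<l$ be long. Apply Lemma 3.1 with $z=x_l^+$ between the indices $l'$ and $l-1$. The function value terms are nonnegative because $l$ is a record. Since $\|x_{l-2}^+-x_l^+\|^2\le4W$, we get
$$v_l\le\|x_{l'}^+-x_l^+\|^2+4\beta W+c\,(S_{l-1}-S_{l'-1}).$$

Sort the long records into classes by the integer part of $cS_{l-1}/(\eta W)$. By (4.6) there are at most $3/\eta$ classes. If $l'$ and $l$ lie in the same class and $4\beta\le\eta$, the last inequality gives $\|x_{l'}^+-x_l^+\|^2\ge(2+\eta)W$. By Fact 2.7 each class has at most $3/\eta$ members. So there are at most $9/\eta^2$ long records.

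Let $b:=\lceil\eta^{-3}\rceil$. It follows that any set of at most $b$ steep records $l\le k$ satisfies
$$\sum_l v_l\le\big((2+3\eta)b+36\eta^{-2}\big)W_k\le(2+39\eta)\,b\,W_k.\tag{4.7}$$

*Step 4: closing the induction.* Split the steep records, in order, into at most $s/b+1$ groups of size at most $b$. Apply (4.7) with $k$ the last member of a group. Across that group, $W_k$ grows by at most the factor
$$\big(1-(2+39\eta)b\beta'\big)^{-1}=\exp\big((2+o(1))b\beta\big),$$
where we used $b\beta=\mathcal O(\sqrt\beta)$. Therefore, by (4.4),
$$W_j\le2\omega\exp\big((2+o(1))\beta(s+b)\big)\le\omega\,\beta^{-1+\varepsilon-o(1)}.$$
Finally, (4.6) and $\omega=\beta^2v_i$ give $S_j\le2W_j/\beta\le\beta^{\varepsilon-o(1)}v_i$. This is at most $\tau v_i$ for small $\beta$. ∎

**Theorem 4.2 (Linear convergence for every line search).** Let $\varepsilon\in(0,1)$ and let $\beta\le\beta_0$ be as in Proposition 4.1. Suppose that Assumption 2.1 holds with $\ln(\theta\kappa)\le(1-\varepsilon)G(\beta)$. Then every admissible run with $\gamma_k\le\theta L$ satisfies, for all $k\ge3$,
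$$\Delta_k\le2\theta\kappa\,(\Delta_1+\Delta_2)\Big(1+\frac1{2\theta\kappa}\Big)^{-(k-4)/2}.\tag{4.8}$$

*Proof.* By Remark 2.4, Proposition 4.1 applies with $\gamma_-=\mu$ and $\gamma_+=\theta L$. Fix $i\ge2$. Put $k_0:=i$, and let $k_{m+1}$ be the first index after $k_m$ with a strictly smaller objective value, as long as one exists. Proposition 4.1 and Lemma 3.3 give
$$v_{k_{m+1}}\le\beta v_{k_m}+\tfrac4\mu(F_{k_m}-F_{k_{m+1}}).$$
Summing yields $(1-\beta)\sum_mv_{k_m}\le v_i+4\Delta_i/\mu$. Every other index $k>i$ lies in an excursion that starts at some $k_m$. Hence
$$\sum_{k\ge i}v_k\underset{(1)}\le\frac{1+\tau}{1-\beta}\Big(v_i+\frac{4\Delta_i}\mu\Big)\underset{(2)}\le\frac{16}\mu(\Delta_i+\Delta_{i-1}).$$
Inequality (1) uses Proposition 4.1. Inequality (2) uses $\|x_k^+-\bar x\|^2\le2\Delta_k/\mu$, which implies $v_i\le4(\Delta_i+\Delta_{i-1})/\mu$.

Now apply Lemma 3.1 with $z=\bar x$. Any nonnegative sequence satisfies $\limsup_k(r_k-\beta r_{k-1})\ge0$. Letting $k\to\infty$, we obtain
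$$\frac2{\theta L}\sum_{l>i}\Delta_l\le\frac{2+16c}\mu(\Delta_i+\Delta_{i-1}).$$
With $t_i:=\sum_{l>i}\Delta_l$ and $q:=2\theta\kappa$, this gives
$$t_i\le q(\Delta_i+\Delta_{i-1})=q(t_{i-2}-t_i).$$
Thus $t_2\le q(\Delta_1+\Delta_2)$ and $t_{2m}\le(1+1/q)^{-(m-1)}t_2$. Since $\Delta_k\le t_{2m}$ for $m=\lfloor(k-1)/2\rfloor$, (4.8) follows. ∎

### 4.2 Cycles above the threshold

A single chain of orthogonal vectors handles all momentum parameters bounded away from zero.

**Proposition 4.3 (Traps for large momentum).** For every $\beta_1\in(0,1)$ and $\theta>1$ there is $\kappa_1$ such that, for all $\beta\in[\beta_1,1)$ and $\gamma_0>0$, there is a trap with $L/\mu\le\kappa_1$.

*Proof.* Let $\rho:=1+\beta_1$, and let $K$ be the least integer with $\beta_1^2\rho^{K-1}\ge4$. Take mutually orthogonal vectors $z_1,\dots,z_K$ with $\|z_k\|^2=\rho^{k-1}$. Then (3.4) holds.

Give step $k$ the rank $K+1-k$. Lemma 3.8 applies to every interior step, and $1+2\beta-\rho\ge\beta_1$. Each point of the cycle has norm at most $2K\|z_K\|$. So Lemma 3.7 applies with
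$$\delta=\min\Big\{\frac{\beta_1}6,\frac{\theta-1}2\Big\},\qquad B=2K,\qquad R=K,\qquad n=K+1 .$$
All quantities in (3.3) are bounded in terms of $\beta_1$ and $\theta$. ∎

For example, every $\beta\in[0.9,1)$ has a trap on $\mathbb R^5$ with period five.

A single chain must amplify squared lengths by a factor of order $\beta^{-2}$, which loses a factor $2$ in $\ln\kappa$. To match Proposition 4.1 we use two scales. Inner chains amplify only by a factor of order $\beta^{-1}$, and they all reuse the same ranks. They drive a short outer chain that does the rest.

**Proposition 4.4 (Traps for small momentum).** For every $\varepsilon>0$ and $\theta>1$ there is $\beta_1\in(0,1)$ such that, for all $\beta\in(0,\beta_1]$ and $\gamma_0>0$, there is a trap with
$$\ln(L/\mu)\le(1+\varepsilon)G(\beta).$$

*Proof.* Fix $\zeta\in(0,\frac12]$ with $\frac1{1-\zeta}+4\zeta<1+\varepsilon$. Throughout, $\beta$ is small in terms of $\zeta$ and $\theta$. Define
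$$\rho:=1+2(1-\zeta)\beta,\qquad a_j:=\tfrac14\beta^2\rho^{\,j-1},\qquad A_m:=(1+\beta/\zeta)^{m-1}.$$
Let $N$ be the least index with $a_N\ge2\beta/\zeta$, and let $M$ be the least index with $A_M\ge4/\beta^2$. Then $a_N=\mathcal O(\beta)$ and
$$R:=M+N=\Big(\frac1{1-\zeta}+4\zeta+o(1)\Big)\frac{\ln(1/\beta)}{2\beta}.\tag{4.9}$$

Take mutually orthogonal vectors $U_m$ for $1\le m\le M$ and $u_{m,j}$ for $1\le m<M$, $1\le j\le N$, with
$$\|U_m\|^2=A_m,\qquad\|u_{m,j}\|^2=a_jA_m .$$
We generate the cycle from the following list, in lexicographic order:
$$z_{(m,0)}:=U_m\quad(1\le m\le M),\qquad z_{(m,j)}:=(1-\beta)U_m+u_{m,j}\quad(1\le m<M,\ 1\le j\le N).$$
It starts with $z_1=U_1$ and ends with $z_K=U_M$, so (3.4) holds. The interior steps receive the ranks
$$\operatorname{rk}(m,0):=M+1-m\quad(m\ge2),\qquad\operatorname{rk}(m,j):=M+N-j\quad(j\ge1).$$
We verify (3.2) for the three kinds of interior step, with $\delta:=\zeta\beta/3$ and $B:=4$.

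*Case 1: $k=(m,j)$ with $j\ge2$.* Here $d_k=u_{m,j-1}-u_{m,j}$. Lemma 3.8 applies with $(1+2\beta-\rho)/6=\delta$. The excluded steps $1$ and $(m,j-1)$ have higher rank than $k$.

*Case 2: $k=(m,1)$.* Here $d_k=\beta U_m-u_{m,1}$. Let $\xi$ and $\xi'$ be the coefficients of $U_m$ and $u_{m,1}$ in $w$.

By (3.5), $\xi=1$ at $x^+_{(m,0)},\dots,x^+_{(m,N)}$, and it decays geometrically afterwards. At $x_k$ we have $\xi=1+\beta$, and at every other point of the cycle $\xi\le1$. Also $\xi'\ge-\beta\ge-\frac12$ at all points. So at every point $w\ne x_k$ of the cycle,
$$h_k(w)=\frac{\beta\big(\xi-1-\frac\beta2\big)-\frac14\beta^2\big(\xi'-\frac12\big)}{\frac54\beta^2}\le-\frac15 .$$

*Case 3: $k=(m+1,0)$.* Here $d_k=(1-\beta)U_m+u_{m,N}-U_{m+1}$, and $A_m\le\|d_k\|^2\le3A_m$. At the midpoint of the step, the coefficients of $U_m$, $u_{m,N}$ and $U_{m+1}$ are $\frac{1+\beta}2$, $\beta+\frac12$ and $\frac12$. Thus
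$$\big\langle d_k,\tfrac12(x_k+x_k^+)\big\rangle=A_m\Big(\big(\beta+\tfrac12\big)a_N-\frac{\beta^2}2-\frac\beta{2\zeta}\Big)\ge A_m\Big(\frac\beta{2\zeta}-\frac{\beta^2}2\Big)\ge\zeta\beta A_m .$$

Every other step of rank at most $\operatorname{rk}(k)$ comes after $k$. Let $w\ne0$ be a point of the step that comes $t\ge1$ places after $k$. By (3.5), both $U_m$ and $u_{m,N}$ have coefficient $\beta^{t+1}$ in $w$, while $U_{m+1}$ has coefficient at least $\beta^t$. Hence
$$\langle d_k,w\rangle\le\beta^t(2\beta-1)A_m\le0 .$$
The inequality $\langle d_k,w\rangle\le0$ also holds at $w=0$. So $h_k(w)\le-\delta$ at all these points. At an arbitrary point of the cycle the three coefficients lie in $[-1,2]$, which gives $h_k(w)\le4$.

It remains to apply Lemma 3.7. By (3.5), every point has norm at most $\max_k\|z_k\|/(1-\beta)\le2\|z_K\|$. Moreover $\|z_1\|=1$, $\|z_K\|=\mathcal O(1/\beta)$, and $\|d_k\|\ge\beta/2$ for interior $k$. So both $D$ and $n\le M(N+1)+1$ are bounded by fixed powers of $1/\beta$. From (3.3) and (4.9),
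$$\ln\frac L\mu\le R\ln\frac{96\theta}{\zeta\beta}+\mathcal O\Big(\ln\frac1\beta\Big)=\Big(\frac1{1-\zeta}+4\zeta+o(1)\Big)G(\beta).$$
This is at most $(1+\varepsilon)G(\beta)$ for small $\beta$. ∎

### 4.3 The momentum threshold

**Theorem 4.5 (The momentum threshold under backtracking).** Fix $\theta>1$ and $\varepsilon\in(0,1)$, and let $\beta_c(\kappa)=(\ln\ln\kappa)^2/(2\ln\kappa)$. There is $\kappa_0$ such that the following hold for all $\kappa\ge\kappa_0$.

1. Let $0<\beta\le(1-\varepsilon)\beta_c(\kappa)$. The backtracking algorithm converges at the linear rate (4.8) on every problem satisfying Assumption 2.1 with $L/\mu=\kappa$. This holds in every dimension, for all initial points and all $\gamma_0\le L$.
2. Let $(1+\varepsilon)\beta_c(\kappa)\le\beta<1$. For every $\gamma_0>0$ there is a trap with $L/\mu=\kappa$. In particular, $\inf_{k\ge1}\Delta_k>0$ for an open set of starting points.

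*Proof.* The function $G$ is decreasing on $(0,1)$. For fixed $t>0$, as $\kappa\to\infty$,
$$G\big(t\beta_c(\kappa)\big)=(1+o(1))\frac{\ln\kappa}t .$$

Under the hypothesis of part 1, for large $\kappa$ we therefore have $\ln(\theta\kappa)\le(1-\varepsilon/2)G(\beta)$. Since $\beta_c(\kappa)\to0$, Theorem 4.2 applies with $\varepsilon/2$ in place of $\varepsilon$.

For part 2, let $\beta_1$ be given by Proposition 4.4 with $\varepsilon/2$ in place of $\varepsilon$. For large $\kappa$ we have $(1+\varepsilon/2)G(\beta)\le\ln\kappa$ on the whole range of $\beta$. So that proposition gives a trap with $L/\mu\le\kappa$ when $\beta\le\beta_1$. When $\beta\ge\beta_1$, Proposition 4.3 gives one as soon as $\kappa\ge\kappa_1$. Any larger $L$ is still a Lipschitz constant of the gradient, so we may take $L/\mu=\kappa$. ∎

**Remark 4.6.** Since $\beta^\star\to1$ as $\kappa\to\infty$, part 2 covers Nesterov's classical momentum for all large $\kappa$. The threshold does not depend on the factor $\theta$ to leading order, so a finer backtracking grid does not move it.

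## 5 Conclusion and Future Works

With the step size $1/L$, every constant momentum in $[0,1)$ is safe. With backtracking from a fixed guess, the safe range ends at $(1+o(1))(\ln\ln\kappa)^2/(2\ln\kappa)$. This is far above the range $\mathcal O(\kappa^{-1/2})$ given by the standard energy argument, but it still tends to zero. Theorem 4.2 allows arbitrary admissible step sizes, while the traps use only those chosen by backtracking. To leading order, backtracking therefore tolerates no more momentum than an adversarial line search.

Two questions remain open. First, the theorem is asymptotic, and it does not locate the threshold at moderate condition numbers. Second, our traps near the threshold use a dimension that grows polylogarithmically in $\kappa$. We do not know the threshold in a fixed dimension.

## Appendix A. Proof of Lemma 3.5

Replacing $f$ by $s^2f(\cdot/s)$ preserves $\mu$, $L$ and the outcome of each test. We may therefore assume $\min_k\|d_k\|=1$, so that the points of the family have diameter $D$. Put
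$$Q:=\frac{8\theta B}\delta,\qquad\nu:=\frac\delta{48D},\qquad\mu:=\frac{\delta\gamma_0}{32}.$$
Since $\|d_k\|\le D$, we can choose $\gamma_k\in\{\gamma_0,\theta\gamma_0,\theta^2\gamma_0,\dots\}$ such that
$$H_k:=\gamma_k\|d_k\|^2\in\big[\gamma_0D^2Q^{\operatorname{rk}(k)},\ \theta\gamma_0D^2Q^{\operatorname{rk}(k)}\big).$$
Let $l_0$ be a step of least rank. Choose $w_*\in\mathbb B(x_{l_0}^+,\nu/4)$ different from every $x_k^+$.

*A piecewise smooth model.* Let $\psi$ be the Huber function, equal to $\frac12\|w\|^2$ for $\|w\|\le\nu$ and to $\nu\|w\|-\frac12\nu^2$ otherwise. It is convex and $\nu$-Lipschitz. Define
$$\phi_k(w):=H_k\big(h_k(w)+\tfrac\delta2\big)+\tfrac\mu2\|w-x_k\|^2+(\gamma_k-\mu)\psi(w-x_k),$$
$$\phi_*(w):=\tfrac\mu2\|w-w_*\|^2,\qquad\Phi:=\max\{\phi_*,\ \max_k\phi_k\}\ge0 .$$
Let $w$ be a point of the family and let $w'\in\mathbb B(w,\nu)$. Using $\gamma_k\le H_k$ and $\gamma_0D^2\le H_k$, we find
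$$\big|\phi_k(w')-H_k\big(h_k(w)+\tfrac\delta2\big)\big|\le\nu H_k+2\mu D^2+2\nu D\gamma_k\le\tfrac\delta8H_k .$$

Now suppose $w\in\{x_l,x_l^+\}$. This estimate and (3.2) give the following bounds.

- If $k\ne l$ and $\operatorname{rk}(k)\ge\operatorname{rk}(l)$, then $\phi_k(w')<0$.
- If $\operatorname{rk}(k)<\operatorname{rk}(l)$, then $\phi_k(w')\le2BH_k\le2B\theta H_l/Q=\delta H_l/4$.
- If $w=x_l$, then $\phi_l(w')\ge H_l/2$. If $w=x_l^+$, then $\phi_l(w')<0$.

In addition, $\phi_*(w')\le2\mu D^2\le\delta H_l/16$. Consequently
$$\Phi=\phi_l\ \text{ on }\mathbb B(x_l,\nu),\qquad\Phi\le\tfrac\delta4H_l\ \text{ on }\mathbb B(x_l^+,\nu),\qquad\Phi=\phi_*\ \text{ on }\mathbb B(x_{l_0}^+,\nu).\tag{A.1}$$
On $\mathbb B(x_l,\nu)$, expanding the definition gives $\phi_l(w)=\frac{\gamma_l}2\|w-x_l^+\|^2+\frac\delta2H_l$.

*Smoothing.* Let $\chi$ be the product of $n$ copies of a fixed even $C^\infty$ probability density, each rescaled to be supported in $[-\frac\nu{2\sqrt n},\frac\nu{2\sqrt n}]$. Then $\chi$ is supported in $\mathbb B(0,\nu/2)$, and $\|\partial_e\chi\|_{L^1}=\mathcal O(n/\nu)$ for every unit vector $e$. Set $f:=\Phi*\chi\ge0$.

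The function $\Phi-\phi_*$ is a maximum of convex functions with Lipschitz constants at most $H_k+2\mu D+\nu\gamma_k\le3H_k$. Hence $f$ is $C^\infty$ and $\mu$-strongly convex, and its Hessian is bounded by $\mu+\mathcal O(n\max_kH_k/\nu)$. This gives a Lipschitz constant $L\ge\gamma_0$ satisfying (3.3).

The last identity in (A.1) gives $\nabla f(w_*)=0$. So $w_*$ is the unique minimizer, which proves part 2.

*The line search.* For $w\in\mathbb B(x_l,\nu/2)$, (A.1) gives
$$f(w)=\tfrac{\gamma_l}2\|w-x_l^+\|^2+b_l,\qquad\tfrac\delta2H_l\le b_l\le\tfrac\delta2H_l+\tfrac18\gamma_l\nu^2<\delta H_l ,$$
with a constant $b_l$. At such a point, the test (1.2) with trial value $\gamma$ reads
$$f\big(w-\tfrac1\gamma\nabla f(w)\big)\le b_l-\tfrac{\gamma_l}2\Big(\frac{\gamma_l}\gamma-1\Big)\|w-x_l^+\|^2 .$$

If $\gamma\le\gamma_l/\theta$, the right side at $w=x_l$ is less than $(\delta-\frac{\theta-1}2)H_l\le0$. It stays negative near $x_l$, so the test fails there because $f\ge0$.

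If $\gamma=\gamma_l$, the trial point is $x_l^+$. By (A.1), $f(x_l^+)\le\frac\delta4H_l<b_l$, so the test passes. This proves part 1. ∎

## Appendix B. Proof of Lemma 3.7

Let $Z:=B\|z_K\|$, and let $e\in\mathbb R^n$ be a unit vector orthogonal to the cycle. We add two entry steps $p$ and $q$, both of rank $R$:
$$(x_p,x_p^+):=\big(x_K^++\tfrac{2Z}\beta e,\ x_K^+\big),\qquad(x_q,x_q^+):=\big(x_K^+-2Ze,\ 0\big).$$
For a step $k$ of the cycle, $h_k$ is constant in the direction $e$. Its values at the new points are therefore values at $x_K^+$ or $0$. Hence (3.2) remains true for interior $k$ in the enlarged family. Four steps remain to be checked.

*Step $K+1$.* All other steps have higher rank. We have $d_{K+1}=x_{K+1}$, and $\|x_{K+1}\|\ge\|z_K\|$ by (3.4). So $h_{K+1}\le Z/\|z_K\|=B$ at all points.

*Step $1$.* Apart from its component along $e$, every point $w\ne x_1$ of the family is a nonnegative combination of the $z_k$. So is $-d_1=\beta x_K^++z_1$. Thus $\langle d_1,w\rangle\le0$ by (3.4). Also $\|x_1\|\ge\beta\|z_K\|\ge2\|x_1^+\|$. Therefore
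$$h_1(w)\le-\frac{\|x_1\|^2-\|x_1^+\|^2}{2(\|x_1\|+\|x_1^+\|)^2}\le-\frac16 .$$

*Step $p$.* Every point $w\ne x_p$ has $\langle e,w\rangle\le0$. So $h_p(w)\le-\frac12$.

*Step $q$.* Every point $w\ne x_q$ has $\langle x_q,w\rangle\le Z^2$, while $\|x_q\|^2\ge4Z^2$. So $h_q(w)\le-\frac14$.

The enlarged family is thus $(\delta,B,R)$-ranked. Its points have norm at most $3Z/\beta$, and the four steps just considered have length at least $\|z_1\|$. This gives the stated bound on $D$.

Let $f$ be the function from Lemma 3.5. Start the backtracking algorithm at rest at a point $\hat x$ close to $x_p$. The first extrapolated point is $\hat x$, which is mapped to $x_K^+$. The second is $x_K^++\beta(x_K^+-\hat x)$, which is close to $x_q$ and is mapped to $0$. The third is exactly $-\beta x_K^+$, the first point of the cycle. From then on the algorithm follows the cycle, which does not contain the minimizer. ∎
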